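\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Number of Cutting Cones for Strictly Quasiconvex\\ Multiobjective Programs under a Volume Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Thang and Anh encloses the weakly efficient set of a strictly quasiconvex program with $p$ objectives by deleting cones from the outcome space. Each cone costs a subproblem, and the tolerance depends on the units of the objectives. We study a tolerance that does not: every remaining solution must be strictly dominated by less than a fraction $\eta$ of the volume of the feasible set. Let $\Psi=\ln(p/\eta)$ if $p\le1/\eta$, and $\Psi=2\sqrt{\ln p\,\ln(1/\eta)}$ otherwise. As $\eta\to0$, uniformly in $p$, we construct problems with linear objectives that need $\exp((1-o(1))\Psi)$ cones. Conversely, $\exp((5/4+o(1))\Psi)$ cones suffice for every problem, in any number of variables. They are obtained in one parallel round from averages of uniformly random feasible points. The constant $5/4$ improves to the optimal value $1$ when $p\le1/\eta$, and also when $\ln p/\ln(1/\eta)\to\infty$. For small fixed $\eta$, the worst-case number of cones is therefore $\exp(\Theta(\sqrt{\ln p}))$, whereas the $\varepsilon$-net theorem gives a bound linear in $p$.
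\end{abstract}

\section{Introduction}

This paper concerns the multiobjective program
\begin{equation}
\operatorname{Vmin}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\cS, \tag{QVP}
\end{equation}
in which $p\ge2$ and $\cS\subset\R^n$ is nonempty, convex and compact. Each $f_i$ is continuous and \emph{strictly quasiconvex}: whenever $f_i(x)<f_i(x')$, the function $f_i$ is smaller than $f_i(x')$ on the open segment between $x$ and $x'$. Such functions have convex sublevel sets \cite{ADSZ}. They include convex functions and ratios of a nonnegative convex function to a positive concave one.

Inequalities between vectors are meant in every coordinate, and $e=(1,\dots,1)$. Put $\cY=f(\cS)$ and $\cY^+=\cY+\R^p_+$. The weakly efficient set $\cS_{WE}$ consists of the $x\in\cS$ for which no $x'\in\cS$ has $f(x')<f(x)$. Writing $f(x')+\varepsilon e<f(x)$ instead defines the larger set $\cS_\varepsilon$. Thang and Anh \cite{TA} give an outer approximation algorithm that ends with a set $ES$ satisfying
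\begin{equation}\label{eq:source}
\cS_{WE}\subseteq ES\subseteq\cS_\varepsilon .
\end{equation}
They do not bound its number of subproblems.

Both the class (QVP) and the set $\cS_{WE}$ are unchanged by continuous, strictly increasing rescalings of the objectives. The set $\cS_\varepsilon$ is not: it becomes all of $\cS$ when the objectives are multiplied by a small constant. We therefore ask how far \eqref{eq:source} can be carried when the tolerance has the same invariance as the problem. Let $\mu$ be the uniform probability measure on $\cS$, taken in its affine hull. For $0<\eta<1$ define
\[
\rho(x)=\mu\{x'\in\cS\mid f(x')<f(x)\},\qquad \cS^\eta=\{x\in\cS\mid\rho(x)<\eta\}.
\]
Thus $\rho(x)$ is the probability that a random feasible solution beats $x$ in every objective. Rank criteria of this kind are familiar from ordinal optimization \cite{HSV}.

A finite set $W\subset\cY^+$ defines the \emph{cutting cones} $w+\operatorname{int}\R^p_+$, $w\in W$, and the enclosure
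\[
ES(W)=\{x\in\cS\mid\text{no }w\in W\text{ satisfies }w<f(x)\}\supseteq\cS_{WE}.
\]
The output of \cite{TA} has this form, and it spends at least one subproblem per cone (Proposition~\ref{prop:form}). Let $N(p,\eta)$ be the least $N$ such that every problem (QVP) with $p$ objectives, in any number of variables, has such a set $W$ with $|W|\le N$ and
\begin{equation}\label{eq:goal}
\cS_{WE}\subseteq ES(W)\subseteq\cS^\eta .
\end{equation}
Throughout the paper, $L=\ln p$, $\ell=\ln(1/\eta)$ and
\begin{equation}\label{eq:psi}
\Psi=\min_{r\ge1}\Big(r\ell+\frac Lr\Big)=
\begin{cases}L+\ell,& p\le1/\eta,\\ 2\sqrt{L\ell},& p\ge1/\eta.\end{cases}
\end{equation}
Note that $2\sqrt{L\ell}\le\Psi\le L+\ell$ in both cases.

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there is $\eta_0>0$ such that the following hold for all $0<\eta\le\eta_0$ and all $p\ge2$.
\begin{enumerate}
\item[(i)] $\ln N(p,\eta)\ge(1-\gamma)\Psi$. This remains true if only linear objectives are allowed.
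\item[(ii)] $\ln N(p,\eta)\le\min\{(5/4+\gamma)\Psi,\ (1+\gamma)\Psi+2\ell\}$. If $p\le1/\eta$, then $\ln N(p,\eta)\le(1+\gamma)\Psi$.
\end{enumerate}
\end{theorem}

Hence, as $\eta\to0$,
\[
N(p,\eta)=
\begin{cases}
(p/\eta)^{1+o(1)}&\text{if }p\le1/\eta,\\[2pt]
\exp\big((2+o(1))\sqrt{\ln p\,\ln(1/\eta)}\big)&\text{if }\ln p/\ln(1/\eta)\to\infty .
\end{cases}
\]
In the first range, blind sampling of the feasible set already has the optimal exponent, and no rule for choosing vertices or directions can improve on it. In the second range, quasiconvexity makes the dependence on $p$ smaller than any power of $p$, but it stays larger than any power of $\ln p$ when $\eta$ is fixed. The lower bound also holds for deterministic methods that see only the optimal outcomes of monotone scalarizations, whatever the form of their output (Corollary~\ref{cor:oracle}).

For tolerances in the outcome space, the standard approximate Pareto sets have size exponential in $p$ \cite{PY}. This includes the recent ratio covers of convex outcome sets \cite{CLMQZ}, whose size does not depend on the ranges of the objectives. Our question is a piercing problem: one must meet every set $\{x'\in\cS\mid f(x')<f(x)\}$ of measure at least $\eta$. Lower orthants in $\R^p$ have VC dimension $p$, so the $\varepsilon$-net theorem \cite{HW,BEHW} gives $N(p,\eta)=O((p/\eta)\ln(1/\eta))$ without using convexity. We know of no earlier bound, valid for all problems (QVP), that is sublinear in $p$. The bounds for weak $\varepsilon$-nets of convex sets \cite{ABFK,Rubin} depend on $n$. The dimension-free nets of \cite{ABMT}, which also use averages of points, only come near the sets to be pierced.

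The closest earlier results are of two kinds. The first concerns piercing boxes in a cube, which corresponds to the objectives $\pm x_i$. For fixed $\eta$, $O(\ln p)$ points then suffice \cite{Sos,UV}, while order $p/\eta$ points are needed when $\eta$ is very small in terms of $p$ \cite{BC}. Theorem~\ref{thm:main}(i) shows that the logarithmic bound fails for other linear objectives. The second is Matou\v sek's lower bound $\exp(\Omega(\sqrt n))$ for weak $\frac1{50}$-nets for all convex sets in $\R^n$ \cite{Mat}. Our construction builds on his idea that a point near the centre of a ball lies in few caps, while a point far from the centre can be cut off cheaply. We carry this out with only $p$ prescribed normals and obtain the joint dependence on $p$ and $\eta$. The upper bound rests on a dimension-free inequality for averages of random points (Lemma~\ref{lem:avg}). It is combined with a branching argument of the type used in the container method \cite{KW}.

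Section 2 collects the properties of the tolerance and proves the inequality for averages. Section 3 states the algorithm, and Section 4 proves Theorem~\ref{thm:main}(ii). Section 5 constructs the examples that prove Theorem~\ref{thm:main}(i). The last section states what remains open.

\section{Theoretical preliminaries}

\subsection{The volume tolerance and the cutting cones}

The function $\rho$ is unchanged by strictly increasing rescalings of the objectives and by invertible affine changes of variables. It is related to the notions of \cite{TA} as follows.

\begin{proposition}
(i) A point $x\in\cS$ is weakly efficient if and only if $\rho(x)=0$.

(ii) Suppose that each $f_i$ is convex and varies by at most $1$ on $\cS$. If $0<\varepsilon<1$ and $\eta\le\varepsilon^n$, then $\cS^\eta\subseteq\cS_\varepsilon$.
\end{proposition}

\begin{proof}
The set $\{x'\in\cS\mid f(x')<f(x)\}$ is relatively open in $\cS$, so it has positive measure unless it is empty. This gives (i). For (ii), let $f(x')+\varepsilon e<f(x)$. By convexity, $f\le f(x')+\varepsilon e$ on $(1-\varepsilon)x'+\varepsilon\cS$. This set has measure at least $\varepsilon^n$, so $\rho(x)\ge\eta$.
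\end{proof}

For $v\in\R^p$ and a direction $\hat d>0$, the subproblem used in \cite{TA} is
\begin{equation}
\min_{x\in\cS}\ \max_{1\le i\le p}\ \frac{f_i(x)-v_i}{\hat d_i}. \tag{$P(v)$}
\end{equation}
Every optimal solution is weakly efficient. If $t_v$ is the optimal value, then $v+t_v\hat d\in\cY^+$.

\begin{proposition}\label{prop:form}
The set $ES$ of \cite{TA} equals $ES(W)$ for a finite set $W\subset\cY^+$ whose size is at most the number of subproblems solved.
\end{proposition}

\begin{proof}
That algorithm returns a set $V_\varepsilon$ of vertices. For each $v\in V_\varepsilon$ it has solved $(P(v))$ and found $\|t_v\hat d\|\le\varepsilon$. Hence $W=V_\varepsilon+\varepsilon e$ lies in $\cY^+$. By its definition in \cite[Section 3]{TA}, $ES$ consists of the $x\in\cS$ such that $f(x)\le y$ for some $y$ with two properties. First, $y$ lies in the part of $\cY^+$ inside a box containing $\cY$. Second, no $v\in V_\varepsilon$ satisfies $v<y-\varepsilon e$. If some $y$ qualifies, then so does $y=f(x)$. Thus $ES=ES(W)$.
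\end{proof}

\subsection{Averages of random feasible points}

If a convex set misses a small part of a convex body, then it misses the average of several random points far less often. The bound does not depend on the dimension.

\begin{lemma}\label{lem:avg}
Let $A\subset\R^n$ be a bounded convex set with nonempty interior. Let $K\subseteq A$ be convex with $\operatorname{vol}K\ge(1-\alpha)\operatorname{vol}A$, where $0\le\alpha<1$. Let $t\ge2$, let $x^1,\dots,x^t$ be independent and uniform in $A$, and put $z=(x^1+\dots+x^t)/t$. Then
\[
\Prob(z\notin K)\le(t\alpha)^{t-1}.
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is closed. Almost surely $z\in\operatorname{int}A$. Condition on a value $z\in(\operatorname{int}A)\setminus K$, and choose $a\ne0$ with $\ip a{x-z}\le0$ for all $x\in K$. Given $z$, the tuple $(x^1,\dots,x^t)$ is uniform on the convex set of tuples in $A^t$ with average $z$. Put $\xi_j=\ip a{x^j-z}$. The vector $\xi$ lies in the hyperplane
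\[
H=\{\xi\in\R^t\mid\xi_1+\dots+\xi_t=0\}.
\]
Its density $g$ on $H$ is proportional to the volumes of parallel sections of that convex set. It is therefore log-concave \cite{Pre}, upper semicontinuous and invariant under permutations of the coordinates.

Let $G=\{\xi\in H\mid g(\xi)\ge\lambda\}$, with $\lambda>0$, be nonempty. It is compact, convex and invariant under permutations. Put $-r=\min_{\xi\in G}\xi_t$. By symmetry, every coordinate of every point of $G$ is at least $-r$. Averaging a minimizer over the permutations of the first $t-1$ coordinates shows that
\[
b=\Big(\frac r{t-1},\dots,\frac r{t-1},-r\Big)\in G .
\]
The set $(1-1/t)b+G/t$ is contained in $G$. The first $t-1$ coordinates of each of its points are at least $r/t-r/t=0$. Its volume in $H$ is $t^{-(t-1)}\operatorname{vol}G$. Integrating over $\lambda$, and ignoring the null sets $\{\xi_j=0\}$, we obtain
\[
\Prob(\xi_1>0,\dots,\xi_{t-1}>0\mid z)\ge t^{-(t-1)} .
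\]
Since $\xi_j>0$ implies $x^j\notin K$, taking expectations over $z$ gives
\[
t^{-(t-1)}\,\Prob(z\notin K)\le\Prob(x^1\notin K,\dots,x^{t-1}\notin K)\le\alpha^{t-1}.\qedhere
\]
\end{proof}

\section{The algorithm for solving (QVP)}

The algorithm has one integer parameter $t\ge1$. Put
\begin{equation}\label{eq:param}
\alpha=\begin{cases}1/(2p),&t=1,\\[2pt] t^{-1}(2p)^{-1/(t-1)},&t\ge2,\end{cases}
\qquad
N_t=\Big\lceil 2\eta^{-t}\Big(\frac{L\ell}{\alpha}+\ln6\Big)\Big\rceil .
\end{equation}

\medskip
\noindent\textbf{Algorithm \textit{Average(QVP)}.} Carry out Steps 1 and 2 independently for $j=1,\dots,N_t$, and then Step 3.
\begin{enumerate}
\item Draw $t$ independent points from $\mu$, and let $z^j$ be their average.
\item Solve $(P(v))$ with $v=f(z^j)$ and any $\hat d>0$. Let $w^j$ be the outcome of an optimal solution.
\item Return $W=\{w^1,\dots,w^{N_t}\}$.
\end{enumerate}

The point $z^j$ is feasible for the subproblem in Step 2 and has objective value $0$. Hence $w^j\le f(z^j)$. Step 2 serves only to make the returned points weakly efficient outcomes, and the analysis would be the same with $w^j=f(z^j)$. The reference points do not depend on earlier answers, so all subproblems can be solved in parallel. We assume that $\mu$ can be sampled, and we do not count the cost of sampling.

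\section{The convergence of Algorithm \textit{Average(QVP)}}

\begin{theorem}\label{thm:alg}
For every problem (QVP), every $0<\eta<1$ and every integer $t\ge1$, the returned set $W$ satisfies \eqref{eq:goal} with probability at least $2/3$. In particular, $N(p,\eta)\le N_t$.
\end{theorem}

\begin{proof}
The case of a one-point set $\cS$ is trivial. Otherwise we work in the affine hull of $\cS$. For a convex set $A\subseteq\cS$ of positive measure, define
\[
s_i(A)=\min\{s\mid\mu(A\cap\{f_i\le s\})\ge(1-\alpha)\mu(A)\},\qquad i=1,\dots,p .
\]
The sets $A_i=A\cap\{f_i<s_i(A)\}$ are convex and satisfy $\mu(A_i)\le(1-\alpha)\mu(A)$. Call $\{z\in A\mid f(z)\le s(A)\}$ the \emph{core} of $A$.

Build a tree with root $\cS$ in which the children of a node $A$ are those $A_i$ with $\mu(A_i)\ge\eta$. A node of depth $h$ has measure at most $\exp(-\alpha h)$, so $h\le\ell/\alpha$. The tree therefore has at most $2p^{\ell/\alpha}$ nodes.

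We claim that \eqref{eq:goal} holds if the core of every node contains some $z^j$. Let $\rho(x)\ge\eta$, and put $D=\{x'\in\cS\mid f(x')<f(x)\}$. Choose a deepest node $A$ containing $D$. If $f_i(x)\le s_i(A)$ for some $i$, then $D\subseteq A_i$, and $A_i$ is a deeper node. Hence $s(A)<f(x)$. A point $z^j$ in the core of $A$ now gives
\[
w^j\le f(z^j)\le s(A)<f(x),
\]
so $x\notin ES(W)$. This proves the claim.

Fix a node $A$ and an index $j$. With probability at least $\eta^t$, all $t$ points drawn in Step 1 lie in $A$. Conditioned on this event they are independent and uniform in $A$, and $z^j\in A$. For $t\ge2$, apply Lemma~\ref{lem:avg} to the $p$ sets $A\cap\{f_i\le s_i(A)\}$. It shows that $z^j$ misses the core with conditional probability at most $p(t\alpha)^{t-1}=1/2$. For $t=1$ this probability is at most $p\alpha=1/2$. Thus $z^j$ lies in the core with probability at least $\eta^t/2$. The probability that some core is missed by all the $z^j$ is at most
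\[
2p^{\ell/\alpha}\exp(-N_t\eta^t/2)\le1/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\ell\ge2$ and put $s=\sqrt{L/\ell}$. We use only values $t\le s+1$. Since $\Psi\ge2\sqrt{L\ell}$, both $\ln t$ and $\ln(L\ell)$ are $O(\ln\Psi)$. By \eqref{eq:param},
\[
\ln N_1\le\ell+L+O(\ln\Psi),\qquad
\ln N_t\le t\ell+\frac L{t-1}+O(\ln\Psi)\quad(t\ge2).
\]
The error terms are at most $\gamma\Psi$ for small $\eta$, because $\Psi\ge\ell$.

If $s\le1$, take $t=1$, for which $\ell+L=\Psi$. If $s\ge1$, then $\Psi=2s\ell$. The choice $t=j+1$ with $j=\lfloor s\rfloor$ gives
\[
t\ell+\frac L{t-1}=\Psi+\ell\Big(1+\frac{(s-j)^2}{j}\Big)\le\Psi+2\ell .
\]
For $s\ge2$ we have $(s-j)^2/j\le(s-2)/2$, so the middle expression is at most $\Psi+s\ell/2=5\Psi/4$. For $1\le s\le2$, the choice $t=1$ gives $\ell+L=(1+s^2)\ell\le5\Psi/4$.
\end{proof}

\section{Examples and the lower bound}

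Let $B$ be a convex body and let $v^1,\dots,v^p$ be nonzero vectors in the same space. Volumes of subsets of $B$ are normalized so that $B$ has volume $1$. For $y\in\R^p$ put
\[
D(y)=\{x\in B\mid\ip{v^i}x<y_i\text{ for }i=1,\dots,p\}.
\]
Call this system \emph{$N$-hard} if every set of at most $N$ points of $B$ is disjoint from some $D(y)$ of volume at least $2\eta$. A system with fewer than $p$ vectors can be completed by repeating one of them.

The vector $y$ need not be an outcome of the objectives $\ip{v^i}{\cdot}$. The next lemma repairs this with slack variables.

\begin{lemma}\label{lem:slack}
If an $N$-hard system exists, then there are a problem (QVP) with $p$ linear objectives and a number $\kappa>0$ with the following property. For every $W\subset\cY^+$ with $|W|\le N$, some $\bar x\in\cS$ satisfies
\begin{equation}\label{eq:margin}
\rho(\bar x)\ge\eta\qquad\text{and}\qquad\max_i\,(w_i-f_i(\bar x))\ge\kappa\quad\text{for all }w\in W .
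\end{equation}
In particular, $\bar x\in ES(W)\setminus\cS^\eta$, and so $N(p,\eta)>N$.
\end{lemma}

\begin{proof}
Let $|\ip{v^i}x|\le R$ for all $x\in B$ and all $i$. Choose $\kappa>0$ so small that every slab $\{x\in B\mid c\le\ip{v^i}x\le c+2\kappa\}$ has volume at most $\eta/(2p)$. For $d\ge p$ let
\[
\Delta=\{u\in\R^d_+\mid u_1+\dots+u_d\le(2R+1)p\}.
\]
The mean of each coordinate on $\Delta$ is $(2R+1)p/(d+1)$. By Markov's inequality we can fix $d$ so large that $\Delta'=\{u\in\Delta\mid u_1,\dots,u_p\le\kappa\}$ has at least two thirds of the volume of $\Delta$. Define
\[
\cS=B\times\Delta,\qquad f_i(x,u)=\ip{v^i}x+u_i .
\]

For each $w\in W$ there is $z^w\in B$ with $\ip{v^i}{z^w}\le w_i$ for all $i$. Choose $y$ such that $D(y)$ has volume at least $2\eta$ and contains no $z^w$. Lowering coordinates of $y$ to $R+1$ does not change $D(y)$, so we may assume $y\le(R+1)e$. The set $D(y-2\kappa e)$ has volume at least $3\eta/2$.

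Pick $x\in D(y-2\kappa e)$. Put $u_i=y_i-\kappa-\ip{v^i}x\in[0,2R+1]$ for $i\le p$, and $u_i=0$ for $i>p$. Then $\bar x=(x,u)\in\cS$ and $f(\bar x)=y-\kappa e$. On $D(y-2\kappa e)\times\Delta'$ we have $f<f(\bar x)$, which gives $\rho(\bar x)\ge\eta$. Finally, $z^w\notin D(y)$ means that $w_i\ge y_i=f_i(\bar x)+\kappa$ for some $i$.
\end{proof}

From now on fix $0<\gamma<1/2$. Constants in $O(\cdot)$ may depend on $\gamma$, and $\ell$ is assumed large in terms of $\gamma$. We construct a $\lfloor\exp((1-2\gamma)\Psi)\rfloor$-hard system for every $p\ge2$. By Lemma~\ref{lem:slack}, this proves Theorem~\ref{thm:main}(i) with $2\gamma$ in place of $\gamma$.

\begin{example}[Few objectives: $L\le\gamma\ell$]
Take $B=[0,1]$, $v^1=1$ and $v^2=-1$. Any $N$ points leave an open interval of length at least $1/(N+1)$ empty. The system is thus $N$-hard whenever $N+1\le1/(2\eta)$. This is enough, because $(1-2\gamma)\Psi\le(1-2\gamma)(1+\gamma)\ell\le(1-\gamma)\ell$.
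\end{example}

The main example uses two standard facts. First, let $u\in\R^q$ be a unit vector, and let $\xi=\ip ux$, where $x$ is uniform either in the ball of radius $\sqrt q$ about the origin or on its boundary. For $s\ge0$,
\begin{align}
\Prob(\xi\ge s)&\le\exp(-s^2/2),\label{eq:up}\\
\Prob(s<\xi<s+1)&\ge\tfrac15\exp(-(s+1)^2/2)\qquad\text{if }q\ge6\text{ and }(s+1)^4\le q/4.\label{eq:low}
\end{align}
For the sphere, \eqref{eq:up} is \cite[Lemma 2.2]{Ball}, and the case of the ball follows by radial projection. For \eqref{eq:low}, the density of $\xi$ at $r$ is proportional to $(1-r^2/q)^{(q-1)/2}$ or to $(1-r^2/q)^{(q-3)/2}$. Each of these functions has integral at most $\sqrt{2\pi q/(q-3)}<4$. When $r^4\le q/4$, each is at least $\exp(-r^2/2-r^4/(2q))\ge\exp(-r^2/2-1/8)$.

The second fact is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}, applied to halfspaces. There is an absolute constant $c_0\ge2$ with the following property. If $m\ge3$ points are drawn independently from a probability measure $\omega$ on $\R^q$, then with probability at least $1/2$ every closed halfspace $H$ satisfies
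\begin{equation}\label{eq:vc}
\frac{\omega(H)}2-\beta\le\frac{\#\{\text{points in }H\}}m\le2\omega(H)+\beta,
\qquad\text{where }\beta=\frac{c_0\,q\ln m}{m}.
\end{equation}

\begin{example}[Many objectives: $L>\gamma\ell$]\label{ex:ball}
Put
\[
k=\lceil1/\gamma\rceil+2,\qquad m=\lfloor p/(2k)\rfloor,\qquad q=\lceil L^3\rceil .
\]
Let $\omega$ be the uniform measure on the unit sphere of $\R^q$. Fix unit vectors $u^1,\dots,u^m$ that satisfy \eqref{eq:vc} and
\begin{equation}\label{eq:orth}
|\ip{u^i}{u^j}|\le3/L\qquad(i\ne j).
\end{equation}
They exist because, by \eqref{eq:up}, independent random unit vectors violate \eqref{eq:orth} with probability at most $m^2\exp(-9L/2)<1/2$.

Let $B_0\subset\R^q$ be the ball of radius $\sqrt q$ about the origin, and let $B=B_0^k$. We write points of $B$ as $x=(x^1,\dots,x^k)$. The vectors $v^i$ are those of the $2km\le p$ linear forms $x\mapsto\pm\ip{u^j}{x^b}$, where $1\le j\le m$ and $1\le b\le k$.
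\end{example}

\begin{theorem}\label{thm:hard}
For $\ell$ large in terms of $\gamma$, the system of Example~\ref{ex:ball} is $\lfloor\exp((1-2\gamma)\Psi)\rfloor$-hard.
\end{theorem}

\begin{proof}
We choose a random product of slabs and then cut off the given points that fall in it. Define $a,\tau>0$ by
\[
\tfrac15\exp(-(a+1)^2/2)=4\beta,\qquad \tfrac15\exp(-(\tau+1)^2/2)=(4\eta)^{1/k}.
\]
We have $\ln(1/\beta)=L-O(\ln L)$ and $\ell<L/\gamma$. Hence, for large $\ell$,
\begin{equation}\label{eq:atau}
\sqrt{2L}-O(1)\le a\le\sqrt{2L},\qquad \frac{k\tau^2}2\ge(1-\gamma)\ell,\qquad \tau+1=O(\sqrt L).
\end{equation}
In particular, \eqref{eq:low} applies with $s=a$ and with $s=\tau$.

Choose $J=(j_1,\dots,j_k)$ uniformly in $\{1,\dots,m\}^k$, and put
\[
C_J=\{x\in B\mid\tau<\ip{u^{j_b}}{x^b}<\tau+1\text{ for }b=1,\dots,k\}.
\]
By \eqref{eq:low}, every $C_J$ has volume at least $4\eta$. The origin lies in no $C_J$. Consider a nonzero point $z\in B$, and put $\sigma=\max_b\|z^b\|/\sqrt q\in(0,1]$.

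\smallskip
\emph{Step 1: the probability that $z\in C_J$.} By \eqref{eq:up}, each set $\{u\mid\ip u{z^b}\ge\tau\}$ has $\omega$-measure at most $\exp(-\tau^2/(2\sigma^2))$. The indices $j_b$ are independent, so \eqref{eq:vc} and \eqref{eq:atau} give
\begin{equation}\label{eq:hit}
\Prob(z\in C_J)\le\Big(2\exp\Big(-\frac{\tau^2}{2\sigma^2}\Big)+\beta\Big)^k
\le4^k\exp\Big(-\frac{(1-\gamma)\ell}{\sigma^2}\Big)+(2\beta)^k .
\end{equation}

\emph{Step 2: the cost of cutting off $z$.} Fix $J$, and choose $b$ with $\|z^b\|=\sigma\sqrt q$. By \eqref{eq:low}, the halfspace $\{u\mid\ip u{z^b}\ge\sigma a\}$ has $\omega$-measure at least $4\beta$. By \eqref{eq:vc}, it contains at least $\beta m\ge2$ of the vectors $u^j$. Choose one with $j\ne j_b$, and put
\[
Q_{J,z}=\{x\in B\mid\ip{u^j}{x^b}\ge\sigma a\}.
\]
This set contains $z$.

Let $x$ be uniform in $C_J$, and write $x^b=ru^{j_b}+x'$ with $x'\perp u^{j_b}$. Given $r\in(\tau,\tau+1)$, the point $x'$ is uniform in a $(q-1)$-dimensional ball of radius at most $\sqrt q$. By \eqref{eq:orth} and \eqref{eq:atau}, $|r\ip{u^j}{u^{j_b}}|\le1$. Thus $x\in Q_{J,z}$ implies $\ip{u^j}{x'}\ge\sigma a-1$. Applying \eqref{eq:up} in dimension $q-1$, we get
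\begin{equation}\label{eq:kill}
\frac{\operatorname{vol}(C_J\cap Q_{J,z})}{\operatorname{vol}C_J}
\le\exp\Big(-\frac{q-1}{2q}\max\{\sigma a-1,0\}^2\Big)
\le\exp\big(-\sigma^2L+O(\sqrt L)\big).
\end{equation}
The last inequality uses $\max\{\sigma a-1,0\}^2\ge\sigma^2a^2-2a$ and \eqref{eq:atau}.

\smallskip
\emph{Step 3: combining the estimates.} Let $c(J,z)$ be the left side of \eqref{eq:kill} if $z\in C_J$, and $0$ otherwise. Since $\sigma\le1$, definition \eqref{eq:psi} gives $\ell/\sigma^2+\sigma^2L\ge\Psi$. Also, $(k-2)L\ge\ell$ gives
\[
(2\beta)^k\le\exp(-(k-1)L)\le\exp(-L-\ell)\le\exp(-\Psi).
\]
We multiply the first term of \eqref{eq:hit} by the bound \eqref{eq:kill}, and the second by the trivial bound $1$. This yields
\[
\mathbb E\,c(J,z)\le4^k\exp\big(-(1-\gamma)\Psi+O(\sqrt L)\big)+\exp(-\Psi)\le\tfrac12\exp(-(1-2\gamma)\Psi).
\]
The last step holds for large $\ell$, because $\sqrt L\le\Psi/(2\sqrt\ell)$ and $\Psi\ge\ell$.

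Now let $Z\subset B$ have at most $\exp((1-2\gamma)\Psi)$ points. For some $J$ we have $\sum_{z\in Z\cap C_J}c(J,z)\le1/2$. The set
\[
C_J\setminus\bigcup_{z\in Z\cap C_J}Q_{J,z}
\]
then has volume at least $2\eta$ and contains no point of $Z$. It is defined within $B$ by strict upper bounds on the forms $\pm\ip{u^j}{x^b}$. Hence it equals $D(y)$ for a suitable $y$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. By Proposition~\ref{prop:form}, the lower bound applies to the algorithm of \cite{TA} for every choice of its tolerance, direction and order of vertices. We finish by removing the restriction to cutting cones.

An \emph{outcome-space method} successively chooses continuous nondecreasing functions $\varphi:\R^p\to\R$. For each one it is told the outcome $f(x)$ of some minimizer $x$ of $\varphi\circ f$ over $\cS$, and it receives no other information about the problem. Subproblems $(P(v))$ with arbitrary directions are of this kind. The method returns a set $T\subseteq\R^p$. It is \emph{correct} if
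\[
\cS_{WE}\subseteq\{x\in\cS\mid f(x)\in T\}\subseteq\cS^\eta
\]
for every problem (QVP) with $p$ objectives and every choice of minimizers.

\begin{corollary}\label{cor:oracle}
For every $\gamma>0$, all sufficiently small $\eta$ and all $p\ge2$, every correct deterministic outcome-space method solves at least $\exp((1-\gamma)\Psi)$ subproblems on some problem with linear objectives.
\end{corollary}

\begin{proof}
It suffices to show that a correct method solves more than $N$ subproblems on the problem that Lemma~\ref{lem:slack} builds from an $N$-hard system. Suppose that it stops after receiving $w^1,\dots,w^h$, where $h\le N$. Take $\bar x$ as in \eqref{eq:margin}, and put $w^0=f(\bar x)$. Since $\rho(\bar x)\ge\eta$, correctness requires $w^0\notin T$.

Consider a second problem, whose feasible set is the simplex of probability vectors $\pi=(\pi_0,\dots,\pi_h)$. Its objectives are
\[
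f_i'(\pi)=\frac1\lambda\ln\sum_{j=0}^h\pi_j\exp(\lambda w_i^j),\qquad\lambda=\frac{\ln p}\kappa .
\]
Each is a strictly increasing continuous function of a linear form, so it is strictly quasiconvex. By Jensen's inequality and the convexity of $\cY$, we have $f'(\pi)\ge\sum_j\pi_jw^j\in\cY$. Each $w^j$ is attained at a vertex of the simplex. Therefore $w^1,\dots,w^h$ are valid answers to the same subproblems in the second problem, and the method returns the same set $T$.

For every $\pi$, \eqref{eq:margin} gives
\[
\sum_{i=1}^p\exp\big(\lambda(f_i'(\pi)-w_i^0)\big)\ge\pi_0\,p+(1-\pi_0)\exp(\lambda\kappa)=p .
\]
So $f'(\pi)<w^0$ is impossible, and $w^0$ is a weakly efficient outcome of the second problem. Correctness now requires $w^0\in T$, a contradiction.
\end{proof}

The algorithm of Section 3 is not an outcome-space method in this sense, since it samples the decision space. We do not claim a matching upper bound for that restricted model.

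\section{Conclusion}

For the volume tolerance $\eta$, the logarithm of the worst-case number of cutting cones is of order $\sqrt{\ln(1/\eta)\ln(p/\eta)}$, for all $p\ge2$ and all sufficiently small $\eta$. Linear objectives already attain this order. The leading constant is determined, as $\eta\to0$, when $p\le1/\eta$ and when $\ln p/\ln(1/\eta)\to\infty$.

Two questions remain. When $p$ is a fixed power of $1/\eta$ with exponent greater than $1$, our bounds on $\ln N(p,\eta)$ differ by a factor of up to $5/4$. The upper bound averages an integer number of points, with the exponent $t-1$ of Lemma~\ref{lem:avg}, while the lower bound optimizes over a real parameter. We do not know which is closer to the truth. Also, the number of variables in our examples grows with $p$ and $1/\eta$, so they do not settle the problem in a fixed dimension.

\end{document}
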